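# A Square-Root Law for Unsourced Multiple Access With an Unknown Number of Active Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unsourced multiple access, the receiver is rarely told how many users are active. Ngo, Lancho, Durisi, and Graell i Amat estimated the cost of this uncertainty by comparing two random-coding bounds for the Gaussian channel. We ask how large the cost can be for an *arbitrary* code, when only the decoder may be changed. We allow any channel whose output is the sum of noise and independent, identically distributed user contributions.

Let there be $M$ messages and a Poisson number of users with mean $\lambda\ge1$. If the misdetection and false-alarm probabilities sum to $\epsilon$ when this number is known, both can be made $O(\sqrt{\epsilon+\lambda^2/M})$ when it is unknown. For $\epsilon\le1/\lambda$, a channel with non-Gaussian noise shows that the order $\sqrt\epsilon$ is optimal. For a fixed target, estimating the number of users and then running a fixed-list-size decoder is lossless as $\lambda\to\infty$ with $\lambda/M\to0$.

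We also treat activity with no known distribution. Suppose a code loses $D$ messages on average with exactly $N$ users, including a collision allowance $N^3/M$. Then a single decoder serves every number of users up to $K_u\le N-2$ with $O(D+a\ln(1+\sqrt D))$ errors on average, where $a=N/(N-K_u)$. This order is optimal in the worst case for large $N$ and $N/2\le K_u\le N-\sqrt{N\ln N}$. All implied constants are universal, but we do not optimize them.

## I. Introduction

Polyanskiy's unsourced model [1] describes many uncoordinated devices that share one codebook and a receiver that returns an unordered list of messages. The bound in [1], like most coding schemes developed since, assumes that the receiver knows the number of active users, which we call the *load*. With sporadic traffic this information is missing. The receiver must then choose its own list size and balance misdetections (MDs) against false alarms (FAs).

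Ngo, Lancho, Durisi, and Graell i Amat [2] formulated this problem and derived a random-coding bound for the Gaussian multiple access channel (MAC). For Poisson loads with mean 25–300, their bound requires 0.5–0.7 dB more energy than that of [1] at error targets of $10^{-1}$, and 3–4 dB more at $10^{-3}$. They found that feeding a load estimate to a known-load decoder works well in the first case and poorly in the second. They left open whether the larger gap is fundamental.

Gao et al. [3] derived achievability and converse bounds for multiple-antenna fading channels and observed a similar dependence on the target. Liu, Pascual Cobo, and Venkataramanan [4] treated random activity with individual codebooks. Kazemi and Ozates [5] gave the exact joint maximum a posteriori decoder for an orthogonal codebook, and their simulations still show a gap to the known-load decoder. Earlier work includes a large-system analysis of random spreading [6] and rateless codes with feedback for a bounded number of users [7].

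These comparisons concern particular codes, or bounds obtained from particular ensembles. They do not say whether a code that works well at a known load *must* also work at an unknown one. The closest code-independent results we know are zero-error relations between group-testing designs for exactly $d$ and for at most $d$ defectives [8]. We therefore ask: **given only the error probability of a code when the load is known, how large can its error probability be when the load is hidden?**

#### Contributions

We answer this question for additive channels with independent users. The transmitters are left unchanged, so no pilot, feedback, or extra energy is used. Up to message-collision terms, the results are as follows.

- For Poisson load with mean $\lambda\ge1$, an error probability $\epsilon$ becomes at most $C\sqrt\epsilon$ (Theorem 1). The constant does not depend on the channel, the code, the blocklength, or $\lambda$.
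- For Poisson load with $\lambda\ge2$ and known-load decoders whose list size is at most the load, a two-step decoder achieves $(\sqrt\epsilon+C\lambda^{-1/4}\sqrt{\ln\lambda})^2$ (Theorem 2). This proves, for every code, a large-load form of the observation in [2] about mild targets.
- For an arbitrary load that stays at least two below the design load, we bound the error in terms of the spare load (Theorem 3).
- We give a procedure that adapts an existing known-load algorithm using only calls to it (Theorem 4). It attains the square-root law up to logarithms if the load is at most half the design load.
- Theorem 1 is tight for $\epsilon\le1/\lambda$, and Theorem 3 is tight for a wide range of spare loads (Theorem 5). These examples have non-Gaussian noise. On the Gaussian MAC, the exponent $1/2$ cannot be raised above $9/16$ (Proposition 1).

The proofs rest on the fact that a receiver can add users of its own, which we call *decoys*, and that decoys are exchangeable with true users. Several ingredients have precedents elsewhere. Calibration by exchangeable or planted items underlies conformal prediction [9] and target–decoy search [10]. The Cauchy–Schwarz step in Lemma 2 is that of the reset lemma in cryptography [11]. The change of measure in Lemma 3 resembles supersample generalization bounds [12], and the entropy increment in Appendix C is in the spirit of the pinning lemma [13].

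#### Paper Outline

Section II sets up the model. Sections III and IV state the achievability and converse bounds. Section V discusses their scope, and Section VI concludes. The appendices contain the proofs.

#### Notation

We write $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$. Further, $x^+=\max\{x,0\}$, $\triangle$ is the symmetric difference, and $Q$ is the Gaussian tail function. Information is measured in nats. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## II. Random-Access Channel

Let $\mathcal Y$ be a standard Borel space with a measurable, associative, and commutative operation $+$.

**Definition 1 (Additive system).** An additive system consists of a noise $z\in\mathcal Y$ and, independently of $z$, i.i.d. users $u_i=(w_i,x_i)$, $i\ge1$. The message $w_i$ is uniform on $[M]$, and $x_i\in\mathcal Y$ is the user's contribution to the output. At load $k$, the output and the set of distinct transmitted messages are
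$$y_k=z+x_1+\dots+x_k,\qquad \mathcal W_k=\{w_1,\dots,w_k\}.$$
The law of $y_k$ is denoted by $P_k$.

A system specifies both the channel and the encoder. The definition covers every codebook on the Gaussian MAC. It also covers fading, multiple antennas, and random delays, provided that they act on the users in an i.i.d. way. Taking $+$ to be coordinatewise union gives the OR channel and the A-channel [14].

The load $K$ is independent of the noise and the users, with $\pi_k=\mathbb P[K=k]$. We set $y=y_K$ and $\mathcal W=\mathcal W_K$. A decoder, possibly randomized, outputs a list $\widehat{\mathcal W}\subset[M]$. It is *informed* if it observes $(y,K)$ and *blind* if it observes only $y$. As in [2], with $0/0=0$,
$$P_{\rm MD}=\mathbb E\frac{|\mathcal W\setminus\widehat{\mathcal W}|}{|\mathcal W|},\qquad P_{\rm FA}=\mathbb E\frac{|\widehat{\mathcal W}\setminus\mathcal W|}{|\widehat{\mathcal W}|}.$$

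**Definition 2 (Known-load loss).** A *$k$-list decoder* is a measurable map $h$ from $\mathcal Y$ to lists of at most $k$ messages. For $k\ge1$, its loss is
$$D_k(h)=k-\mathbb E|h(y_k)\cap\mathcal W_k|+k^3/M .$$
We let $g_k$ be a minimizer, obtained by listing the a posteriori most likely messages, and write $D_k=D_k(g_k)$ and $\epsilon_k=D_k/k$.

Thus $\epsilon_k$ is essentially the per-user error probability of [1], plus a collision allowance $k^2/M$ of the same order as in the bounds of [1], [2].

**Remark 1.** Codes in [2] may use common randomness. Theorems 1–3 extend to such codes, and hence to random codebook ensembles. One applies them to each realization and uses the concavity of the bounds.

## III. Achievability Bounds

### A. Poisson User Activity

Consider the blind decoder that draws $(K',\mathcal W')$ from the conditional law of $(K,\mathcal W)$ given $y$ and outputs $\mathcal W'$. We call it the *sampling decoder*.

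Its analysis is based on the following idea. Suppose that $y$ has a false explanation that omits the message of some user. Redraw that user, and suppose that the new output also has a false explanation of the same size. Now add each version of the user to the output that contains the other version. By commutativity, the two results coincide. We obtain one output with two explanations of equal size, and knowing the load does not help to separate them. Two blind errors thus produce one informed error, which leads to a square root.

**Theorem 1 (Square-root law).** Consider an additive system with $K\sim{\rm Pois}(\lambda)$, $\lambda\ge1$. If some informed decoder has $P_{\rm MD}+P_{\rm FA}\le\epsilon$, then the sampling decoder has
$$P_{\rm MD}=P_{\rm FA}\le C\sqrt{\epsilon+\lambda^2/M}.$$

*Proof:* See Appendices A and B. ∎

For a fixed target and large $\lambda$, the loss disappears altogether.

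**Theorem 2 (Two-step decoding).** Consider an additive system with $K\sim{\rm Pois}(\lambda)$, $\lambda\ge2$. Let $h_k$ be any $k$-list decoders, $k\ge0$, and let $\epsilon=\mathbb P[K\ge1,\ w_1\notin h_K(y)]$. Draw $K'$ from the conditional law of $K$ given $y$, and output $h_{K'}(y)$. This blind decoder satisfies
$$\max\{P_{\rm MD},P_{\rm FA}\}\le\Big(\sqrt\epsilon+C\lambda^{-1/4}\sqrt{\ln\lambda}\Big)^2+\frac\lambda M .$$

*Proof:* See Appendix C. ∎

We note three consequences.

i) Along any sequence of systems with $\lambda\ge1$ and $\lambda^2/M\to0$, vanishing informed error implies vanishing blind error with the same encoders.

ii) If $\lambda\to\infty$ and $\lambda/M\to0$, every per-user error target that is met by list decoders with a known Poisson load is met up to $o(1)$ when the load is unknown, at the same energy per bit.

iii) Theorem 2 does not assume that the load can be estimated accurately. Its proof shows that, given $y$, the load carries little information about any one user's message.

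### B. User Activity With Unknown Distribution

Suppose now that the code is designed for $N$ users and the receiver knows only that at most $K_u<N$ are active. We set
$$a=\frac{N}{N-K_u},$$
so that $1/a$ is the fraction of the design load kept in reserve. We measure a blind decoder by its worst expected number of MDs and FAs,
$$R=\max_{0\le k\le K_u}\mathbb E\,|\mathcal W_k\triangle\widehat{\mathcal W}(y_k)| .$$

**Theorem 3 (Arbitrary bounded load).** For every additive system and all $1\le K_u\le N-2$, there is a blind decoder with
$$R\le C\Big(D_N+a\ln\big(1+\sqrt{D_N}\big)\Big).$$

*Proof:* See Appendix D. ∎

For fixed $a$, the bound changes character at $D_N=1$. If the informed decoder loses at least one message per frame, hiding the load costs at most a constant factor. If it loses fewer, the square root dominates. The dividing per-user error probability is $1/N$. The targets $10^{-1}$ and $10^{-3}$ in [2] lie on opposite sides of the reciprocal load for all loads from 25 to 300.

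### C. Application to Existing Decoders

The preceding decoders need posterior distributions. The following *decoy decoder* needs only an $N$-list decoder $h$ and the ability to simulate users. It has an integer parameter $t\ge1$.

1. In each trial $s\in[t]$, draw $N$ fresh decoys.
2. For each $i\in[N-K_u:N]$, add the first $i$ decoys of trial $s$ to $y$ and run $h$. Let $d_{i,s}$ be the number of these decoys whose message is not returned.
3. Choose $\hat\imath$ to maximize $\;i-5(1+K_u/i)\sum_{s=1}^t d_{i,s}$.
4. Output the list obtained with $\hat\imath$ decoys in trial 1, after deleting the messages of those decoys.

The decoder makes $t(K_u+1)$ calls to $h$. In effect, it adds as many decoys as $h$ can still recover.

**Theorem 4 (Decoy decoder).** Consider an additive system, integers $1\le K_u<N$, and an $N$-list decoder $h$. Let $D=D_N(h)$.

(a) For $t=1$, the decoy decoder has $R\le14D+4a\ln(N+1)$.

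(b) If $K_u\le N/2$, $D\le1$, and $t=\lceil D^{-1/2}\rceil$, it has $R\le C\sqrt D\,\ln^2(N/D)$.

*Proof:* See Appendix E. ∎

## IV. Converse Bounds

To show tightness, we use an orthogonal codebook and a noise that occasionally imitates a group of users. The imitated messages satisfy a checksum. A blind decoder is in doubt as soon as one group satisfies the checksum. An informed decoder is in doubt only when two groups of the same size do.

**Theorem 5 (Tightness).**

(a) For all $\lambda\ge1$ and $0<\epsilon\le1/\lambda$, there are additive systems with arbitrarily large $M$ for which, with $K\sim{\rm Pois}(\lambda)$, an informed decoder has $P_{\rm MD}+P_{\rm FA}\le\epsilon$, whereas every blind decoder has
$$P_{\rm MD}+P_{\rm FA}\ge c\sqrt\epsilon .$$

(b) For all $N\ge1024$, $N/2\le K_u\le N-\sqrt{N\ln N}$, and $0<D\le N$, there is an additive system with $D_N\le D$ for which every blind decoder has
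$$R\ge c\Big(D+a\ln\big(1+\sqrt D\big)\Big).$$

*Proof:* See Appendix F. ∎

Taking $\epsilon=1/\lambda$ in (a) shows that the additive term of order $\ln\lambda/\sqrt\lambda$ in Theorem 2 is optimal up to the logarithm.

A power-law loss also occurs with Gaussian noise.

**Proposition 1 (Gaussian MAC).** Fix $\lambda\ge1$, and let $K\sim{\rm Pois}(\lambda)$ and $z\sim\mathcal{CN}(0,I_M)$. Use $M$ orthogonal codewords of energy $4\ln M$. As $M\to\infty$, an informed decoder has $P_{\rm MD}+P_{\rm FA}=O(1/M)$, whereas every blind decoder has $P_{\rm MD}+P_{\rm FA}\ge M^{-9/16-o(1)}$.

*Proof:* See Appendix G. ∎

## V. Discussion

### A. The Role of Additivity

The code definitions in [1], [2] make sense for every permutation-invariant channel, but Theorem 1 fails in that generality. Let the output be the transmitted messages in random order, followed by infinitely many independent uniform messages. An informed decoder makes no errors. The output is independent of $K$, so a blind decoder cannot distinguish $K=0$ from $K=1$. It therefore has $P_{\rm MD}+P_{\rm FA}\ge\min\{\pi_0,\pi_1\}$ for every $M$.

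### B. The Gaussian Channel

Our bounds identify the worst case over all additive systems, up to constants. The constants obtained from the proofs are large, so the bounds give no useful value in dB at the parameters of [2] and do not settle the 3–4 dB gap at those parameters.

For Gaussian noise, Theorem 1 and Proposition 1 place the best code-independent exponent between $1/2$ and $9/16$. We do not know its value. We also do not know the exact order in Theorem 3 when the spare load is much smaller than $\sqrt N$.

## VI. Conclusion

On an additive channel, an unsourced code that is reliable at a known Poisson load remains reliable when the load is hidden, provided that collisions are rare. Its error probability grows at most to the order of its square root, and this can happen for targets below the reciprocal mean load. For fixed targets and many users, the loss vanishes. Without an activity model, a reserve of unused load gives a similar guarantee, and decoys generated at the receiver allow an existing algorithm to use that reserve.

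## Appendix A: Three Lemmas

We use Hoeffding's comparison [15, Th. 4]: the mean of a continuous convex function of the sum of a sample from a finite population is no larger without replacement than with replacement.

For $K\sim{\rm Pois}(\lambda)$, $\lambda\ge1$, and $\theta\ge0$, we also use
$$\mathbb E\,e^{\theta|K-\lambda|/\sqrt\lambda}\le2\exp(e^\theta),\qquad \mathbb E\big[K^{-2}\mathbf 1\{K\ge1\}\big]\le6/\lambda^2. \tag{1}$$
The first bound follows from the moment-generating function. The second follows from $k^{-2}\le6/((k+1)(k+2))$.

**Lemma 1.** For $k\ge1$, the following hold.

(a) $\mathbb P[w_1\notin g_k(y_k)]+k^2/M\le\epsilon_k$. Moreover, $\mathbb E|g_k(y_k)\setminus\mathcal W_k|$ and $\mathbb E|\mathcal W_k\setminus g_k(y_k)|$ are at most $D_k$. The same holds for any $k$-list decoder with its own loss.

(b) $D_k\le D_{k+1}$.

(c) Every informed decoder satisfies $\sum_{k\ge1}\pi_k\epsilon_k\le P_{\rm MD}+P_{\rm FA}+2\mathbb E[K^2]/M$.

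*Proof:* (a) The numbers of missed users, missed messages, and false entries are each at most $k-|g_k(y_k)\cap\mathcal W_k|$.

(b) Add one decoy to $y_k$ and run $g_{k+1}$. Delete the decoy's message if it is listed, and otherwise delete any entry. At most $k$ entries remain. At least $|g_{k+1}(y_{k+1})\cap\mathcal W_{k+1}|-1$ of them belong to $\mathcal W_k$.

(c) Condition on $K=k$. If the list has more than $k$ entries, keep $k$ of them uniformly at random. The number of correct entries then falls short of $k$, on average, by $k$ times the FA fraction. Otherwise keep the list, whose shortfall is at most $k-|\mathcal W_k|$ plus $k$ times the MD fraction. Finally, $\mathbb E[k-|\mathcal W_k|]\le k^2/M$. ∎

A *frame* is a tuple $(K,z,u_1,\dots,u_K)$, where $K$ may have any law. An event determined by the frame is *symmetric* if it is invariant under permutations of the $K$ users.

**Lemma 2 (Exchange).** Let $1\le j\le l$ and $\mathcal K\subset\{l,l+1,\dots\}$. Let $A$ be a symmetric event on which $K\in\mathcal K$ and the messages are distinct. Suppose that, as measures,
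$$\mathbb P[A,\ y\in\cdot\,]\le\beta P_l. \tag{2}$$
Let $H$ be the event that $w_i\notin g_l(y)$ for some $i\le j$. Then
$$\mathbb P[A\cap H]^2\le5\beta j\,\epsilon_{l+j}\,\mathbb P[K\in\mathcal K].$$

*Proof:* Replace $u_1,\dots,u_j$ by fresh users $\tilde u_1,\dots,\tilde u_j$. Denote the resulting output and events by $\tilde y,\tilde A,\tilde H$. The two frames are conditionally i.i.d. given $(K,z,u_{j+1},u_{j+2},\dots)$. The conditional probability of $A\cap H$ vanishes unless $K\in\mathcal K$. Hence the Cauchy–Schwarz inequality gives
$$\mathbb P[A\cap H]^2\le\mathbb P[K\in\mathcal K]\ \mathbb P[A\cap H\cap\tilde A\cap\tilde H].\tag{3}$$

On $\{K\ge j\}$, commutativity allows us to define
$$y^*=y+\tilde x_1+\dots+\tilde x_j=\tilde y+x_1+\dots+x_j .$$
Let $\mathcal V=\{\tilde w_1,\dots,\tilde w_j\}$ and $\mathcal B=g_{l+j}(y^*)\setminus(g_l(y)\cup\mathcal V)$. On $H$, some $i\le j$ satisfies $w_i\notin g_{l+j}(y^*)$, or $w_i\in\mathcal V$, or $w_i\in\mathcal B$. Fix $i\le j$.

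For the first two cases, use the second expression for $y^*$. The users $u_1,\dots,u_j$ are independent of the modified frame. By (2) and Lemma 1(a),
$$\mathbb P[\tilde A,\ w_i\notin g_{l+j}(y^*)]+\mathbb P[\tilde A,\ w_i\in\mathcal V]\le\beta\Big(\mathbb P[w_1\notin g_{l+j}(y_{l+j})]+\frac jM\Big)\le\beta\epsilon_{l+j}.$$

For the third case, use the first expression. The set $\mathcal B$ depends only on $y$ and the fresh users. Since $A$ is symmetric and the messages are distinct on $A$,
$$\mathbb P[A,\ w_i\in\mathcal B]=\mathbb E\big[\mathbf 1_A|\mathcal B\cap\mathcal W|/K\big]\le\mathbb E\big[\mathbf 1_A|\mathcal B|\big]/l .$$
By (2), the last expectation is at most $\beta$ times the mean of $|\mathcal B|$ when $y=y_l$ and the fresh users are $u_{l+1},\dots,u_{l+j}$. In that case,
$$\mathcal B\subset\big(g_{l+j}(y_{l+j})\setminus\mathcal W_{l+j}\big)\cup\big(\mathcal W_l\setminus g_l(y_l)\big).$$
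Lemma 1 and $j\le l$ now give $\mathbb P[A,\ w_i\in\mathcal B]\le2\beta D_{l+j}/l\le4\beta\epsilon_{l+j}$. Sum the three cases over $i\le j$ and substitute into (3). ∎

Now let $(K',\mathcal W')$ be drawn by the sampling decoder, for an arbitrary law $\pi$. Fix $l\ge0$ and $j\ge1$, and append the decoys $u_{K+1},\dots,u_{K+j}$ to the frame. They are independent of the original frame and of $(K',\mathcal W')$. Define
$$\mathcal L=g_{l+j}(y_{K+j}),\qquad T=\#\{i\le K+j:w_i\notin\mathcal L\},\qquad \tau=\frac{jT}{K+j},$$
$$F=\big|\mathcal L\setminus(\mathcal W'\cup\{w_{K+1},\dots,w_{K+j}\})\big| .$$
Let $\Omega$ be the event that $K\ge l$ and $w_1,\dots,w_{K+j}$ are distinct.

On $\Omega$, a message in $\mathcal W\setminus\mathcal W'$ is counted by $T$ if it is absent from $\mathcal L$, and by $F$ otherwise. Given $K'=l$, the pair $(y,\mathcal W')$ has the law of $(y_l,\mathcal W_l)$. Therefore
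$$|\mathcal W\setminus\mathcal W'|\le T+F\ \text{ on }\Omega,\qquad \mathbb E[F\mathbf 1\{K'=l\}]\le\pi_lD_{l+j}.\tag{4}$$

**Lemma 3 (Decoys).** Let $\mathcal K_r=\{k: 0\le k-l\le4r(k+j)/j\}$. For every integer $r_0\ge0$,
$$\mathbb E\big[\tau\mathbf 1_\Omega\mathbf 1\{K'=l\}\big]\le\pi_l(3j\epsilon_{l+j}+4r_0)+31\sum_{r>r_0}re^{-r/2}\sqrt{\pi_l\,j\,\epsilon_{l+2j}\,\mathbb P[K\in\mathcal K_r]}.$$

*Proof:* Let $\mathcal S$ be the $\sigma$-field of symmetric events of the extended frame, and let $G=\mathbb P[K'=l\mid\mathcal S]$. The quantities $K$, $y_{K+j}$, $\tau$, and $\mathbf 1_\Omega$ are $\mathcal S$-measurable. The left-hand side is thus $\mathbb E[\tau G\mathbf 1_\Omega]$, and we may restrict attention to $G>0$. Given $\mathcal S$, the missed users form a uniform $T$-subset of $[K+j]$.

*Case 1: $\tau\ge4\ln(1/G)$.* Let $d$ be the number of missed decoys. Hoeffding's comparison gives
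$$\mathbb E[2^{-d}\mid\mathcal S]\le\Big(1-\frac{T}{2(K+j)}\Big)^j\le e^{-\tau/2}.$$
Hence $\mathbb E[2^{-d}\mid\mathcal S,K'=l]\le e^{-\tau/2}/G\le e^{-\tau/4}$. By Jensen's inequality, $\tau\le4\ln2\cdot\mathbb E[d\mid\mathcal S,K'=l]$. This case therefore contributes at most
$$3\,\mathbb E[d\,\mathbf 1\{K'=l\}]\le3\pi_lj\epsilon_{l+j},$$
where we used that $y\sim P_l$ given $K'=l$.

*Case 2: $\tau<4\ln(1/G)$.* This case is covered by the disjoint symmetric events
$$A_r=\Omega\cap\{e^{-r}<G\le e^{1-r},\ \tau<4r\},\qquad r\ge1 .$$
Those with $r\le r_0$ contribute at most $4r_0\mathbb E[G]=4r_0\pi_l$ in total.

For $r>r_0$, note that
$$\mathbb P[A_r,\ y_{K+j}\in\cdot\,]\le e^r\,\mathbb P[K'=l,\ y_{K+j}\in\cdot\,]=e^r\pi_lP_{l+j}.$$
On $A_r$ we have $K-l\le T$, because $|\mathcal L|\le l+j$. Hence $K\in\mathcal K_r$ there. Let $H$ be the event that one of the first $j$ users is missed by $\mathcal L$. On $A_r$,
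$$\mathbb P[H\mid\mathcal S]\ge1-e^{-\tau}\ge\frac{\tau}{1+\tau}\ge\frac{\tau}{5r}.$$
Apply Lemma 2 to the extended frame, with $l+j$ in place of $l$, the load set $\mathcal K_r+j$, and $\beta=e^r\pi_l$. This gives
$$\mathbb E[\tau G\mathbf 1_{A_r}]\le5re^{1-r}\,\mathbb P[A_r\cap H]\le5re^{1-r}\sqrt{5e^r\pi_l\,j\,\epsilon_{l+2j}\,\mathbb P[K\in\mathcal K_r]} .$$
Since $5\sqrt5\,e<31$, the lemma follows. ∎

## Appendix B: Proof of Theorem 1

The pairs $(K,\mathcal W)$ and $(K',\mathcal W')$ are exchangeable, so $P_{\rm MD}=P_{\rm FA}$. Let
$$\Delta=1-\frac{|\mathcal W\cap\mathcal W'|}{\max\{K,K'\}},$$
with $\Delta=0$ if $K=K'=0$. This quantity is symmetric in the two pairs and is at least the MD fraction. Take $j=\lceil\sqrt\lambda\rceil$ for every $l$, and set $\delta_l=\mathbb E[\Delta\mathbf 1_\Omega\mathbf 1\{K'=l\}]$. Then
$$P_{\rm MD}\le2\,\mathbb E[\Delta\mathbf 1\{K'\le K\}]\le2\sum_{l\ge0}\delta_l+\frac{C\lambda^2}{M},\tag{5}$$
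where the last term accounts for collisions among $K+j$ messages.

Let $b_l=1+j/\max\{l,1\}$. On $\Omega\cap\{K'=l,K\ge1\}$, (4) gives
$$\Delta\le\frac{T+F}{K}\le b_l\Big(\frac\tau j+\frac F{l+j}\Big).$$
Lemma 1(b) implies $\epsilon_{l+j}\le2\epsilon_{l+2j}$. By (4) and Lemma 3 with $r_0=0$,
$$\delta_l\le Cb_l\Big(\pi_l\epsilon_{l+2j}+\sqrt{\pi_l\epsilon_{l+2j}\,\mathbb P[K\ge l]/j}\Big).$$
Since also $\delta_l\le\pi_l$, the first occurrence of $\epsilon_{l+2j}$ may be replaced by its square root. The Cauchy–Schwarz inequality then yields
$$\Big(\sum_l\delta_l\Big)^2\le C\Big(\sum_l\pi_{l+2j}\epsilon_{l+2j}\Big)\sum_lb_l^2\frac{\pi_l}{\pi_{l+2j}}\Big(\pi_l+\frac{\mathbb P[K\ge l]}{j}\Big).\tag{6}$$
The first sum on the right is at most $\epsilon+4\lambda^2/M$ by Lemma 1(c). It remains to bound the second by a constant.

Put $\xi_l=(l-\lambda)/\sqrt\lambda$, and recall that $\sqrt\lambda\le j\le2\sqrt\lambda$. If $l\ge\lambda/2$, then $j\le4l$. Otherwise $j\le4|\xi_l|$. Hence $b_l\le5+4|\xi_l|$. Moreover,
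$$\frac{\pi_l}{\pi_{l+2j}}=\prod_{i=1}^{2j}\frac{l+i}{\lambda}\le\exp\frac{2j(l+2j-\lambda)}{\lambda}\le e^{16}\max\{e^{2\xi_l},e^{4\xi_l}\}.$$
By (1), $\sum_lb_l^2\pi_l^2/\pi_{l+2j}\le C$. Also by (1), $\mathbb P[K\ge l]\le\min\{1,Ce^{-5\xi_l}\}$. The remaining part of the second sum is thus at most
$$\frac C{\sqrt\lambda}\sum_l(1+|\xi_l|)^2e^{-|\xi_l|}\le C,$$
because the $\xi_l$ have spacing $\lambda^{-1/2}\le1$.

Combining (5) and (6) proves the theorem when $\lambda^2\le M$. Otherwise it is trivial. ∎

## Appendix C: Proof of Theorem 2

Let $v=w_1$ if $K\ge1$, and $v=0$ otherwise. We first show that
$$I:=I(K;v\mid y)\le C\ln\lambda/\sqrt\lambda .\tag{7}$$
The indicator $B=\mathbf 1\{K\ge1\}$ is a function of $K$ and also of $v$. Hence
$$I\le H(B)+(1-\pi_0)\,I(K;w_1\mid y,B=1),\qquad H(B)\le(\lambda+1)e^{-\lambda}.$$

Condition on $B=1$, so that $K$ has law $\nu_k=\pi_k/(1-\pi_0)$, $k\ge1$. By symmetry we may replace $w_1$ by $w_K$. The pair $(y_K,w_K)$ is obtained from $y_{K-1}$ by adding an independent user. Data processing gives
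$$I(K;w_K\mid y_K)\le H(K\mid y_K)-H(K\mid y_{K-1}).$$

Let $q(\cdot\mid\cdot)$ be the posterior of $K$ given $y_{K-1}$, and put $\alpha_k=-\mathbb E\ln q(k+1\mid y_k)$. This number equals $\ln(1/\nu_{k+1})$ minus a relative entropy, so $0\le\alpha_k\le\ln(1/\nu_{k+1})$. By definition, $H(K\mid y_{K-1})=\sum_{k\ge0}\nu_{k+1}\alpha_k$. Applying Gibbs' inequality to the subprobability $k\mapsto q(k+1\mid y)$ gives $H(K\mid y_K)\le\sum_{k\ge1}\nu_k\alpha_k$. Returning to the unconditioned law, we obtain
$$I\le H(B)+\sum_{k\ge1}(\pi_k-\pi_{k+1})^+\ln\frac1{\pi_{k+1}}\le H(B)+\mathbb E\Big[\Big(\frac K\lambda-1\Big)^+\ln\frac1{\pi_K}\Big].$$
Stirling's bound gives $\ln(1/\pi_k)\le1+\frac12\ln k+(k-\lambda)^2/\lambda$ for $k\ge1$. Together with (1), this proves (7).

Let $\epsilon'=\mathbb P[v\ne0,\ v\notin h_{K'}(y)]$. The relative entropy between the laws of $(v,y,K)$ and $(v,y,K')$ is $I$. Relative entropy dominates the squared Hellinger distance, so $(\sqrt{\epsilon'}-\sqrt\epsilon)^2\le I$.

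Let $\phi=\mathbf 1\{K\ge1\}(1-|\mathcal W\cap\widehat{\mathcal W}|/K)$. Accounting for repeated messages gives $\mathbb E\phi\le\epsilon'+\lambda/M$. The MD fraction is at most $\phi$. Since $|\widehat{\mathcal W}|\le K'$, the FA fraction is at most
$$\phi+\mathbf 1\{K'\ge1\}\,(K'-K)^+/K'.$$
We have $\mathbb E(K'-K)^2=2\,\mathbb E\,{\rm Var}(K\mid y)\le2\lambda$. By the Cauchy–Schwarz inequality and (1), the last term has mean at most $\sqrt{12/\lambda}$. Both error probabilities are therefore at most
$$(\sqrt\epsilon+\sqrt I)^2+\sqrt{12/\lambda}+\lambda/M,$$
and (7) completes the proof. ∎

## Appendix D: Proof of Theorem 3

First fix any law $\pi$ on $[0:K_u]$ and use its sampling decoder. Write $D=D_N$ and $\Delta=\max\{K,K'\}-|\mathcal W\cap\mathcal W'|$. By exchangeability,
$$\mathbb E|\mathcal W\triangle\mathcal W'|\le2\,\mathbb E\Delta\le4\,\mathbb E[\Delta\mathbf 1\{K'\le K\}].$$
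Collisions among the first $2N$ users contribute at most $2N^3/M\le2D$ to the last expectation.

For each $l\le K_u$, take $j=\lfloor(N-l)/2\rfloor$. Since $N-l\ge2$, we have $j\ge(N-l)/3$. Consequently,
$$j\ge\frac N{3a},\qquad \frac N3\le l+j\le l+2j\le N,\qquad K+j\le2N .$$
It follows that $\epsilon_{l+j},\epsilon_{l+2j}\le3D/N$ and $T\le2N\tau/j$. Also, $K\in\mathcal K_r$ implies $l\le K\le l+24ra$.

On $\Omega\cap\{K'=l\}$ we have $\Delta=|\mathcal W\setminus\mathcal W'|$. Summing (4) and Lemma 3 over $l$ gives
$$\mathbb E[\Delta\mathbf 1\{K'\le K\}]\le21D+24ar_0+C\sqrt{aD}\sum_{r>r_0}re^{-r/2}\sum_l\sqrt{\pi_l\,\mathbb P[l\le K\le l+24ra]} .$$
Each value of $K$ lies in at most $25ra$ of these intervals. By the Cauchy–Schwarz inequality, the inner sum is at most $\sqrt{25ra}$. Hence
$$\mathbb E|\mathcal W\triangle\mathcal W'|\le C\big(D+ar_0+a\sqrt D\,e^{-r_0/3}\big).$$
Choose $r_0=0$ if $D\le1$, and $r_0=\lceil\frac32\ln D\rceil$ otherwise. In both cases the right-hand side is at most $C(D+a\ln(1+\sqrt D))$.

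This bounds the Bayes risk for every $\pi$. The risk vectors of randomized blind decoders form a bounded convex subset of $\mathbb R^{K_u+1}$. By the minimax theorem, the infimum of $R$ obeys the same bound. The bound is positive, so some decoder achieves at most twice its value. ∎

## Appendix E: Proof of Theorem 4

Fix the load $k\le K_u$ and let $j=N-k$. Write $a_i=1+K_u/i\le a$, $\Sigma_i=\sum_sd_{i,s}$, and $d_i=d_{i,1}$. Let $m_i$ be the number of true users missed by $h$ with $i$ decoys in trial 1, and let
$$X_i=m_i-2a_id_i .$$
Let $\Omega$ now be the event that the $k$ true messages and the $N$ decoy messages of trial 1 are distinct. Its complement has probability at most $2N^2/M$ and contributes at most $4D$ errors on average.

On $\Omega$, the output for index $i$ has at most $N-i+d_i$ entries, of which $k-m_i$ are correct. It thus makes at most $2m_i+d_i+j-i$ errors. The choice of $\hat\imath$ ensures that $j-\hat\imath\le5a_j\Sigma_j-5a_{\hat\imath}\Sigma_{\hat\imath}$. Lemma 1(a) gives $\mathbb E[a_j\Sigma_j]\le t(K_u+j)D/N\le2tD$. Therefore
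$$\mathbb E|\mathcal W_k\triangle\widehat{\mathcal W}|\le4D+10tD+2\,\mathbb EX_{\hat\imath}^+ .\tag{8}$$

Given $m_i+d_i$, the missed users form a uniform subset of the $k+i$ users. The fraction of decoys among these $k+i$ users is at least $p=1/a_i$. Since
$$(1-p)e^{p/2}+pe^{-1}\le1-p/2+p/e\le1,$$
Hoeffding's comparison gives $\mathbb Ee^{X_i/(2a_i)}\le1$. By Jensen's inequality,
$$\mathbb E\,e^{X_i/(2a)}\le1 .\tag{9}$$
It follows that $\mathbb E\max_iX_i^+\le2a\ln(K_u+2)$. Together with (8), this proves (a).

For (b), note that $a\le2$, $tD\le2\sqrt D$, and $2N^2/M\le D$. We bound $\mathbb P[\hat\imath\ne j]$. First, $\mathbb P[\Sigma_j>0]\le tD$. If $\Sigma_j=0$ and $\hat\imath\ne j$, then for some $i=j+x$ with $x\ge1$ the event $E_x=\{5a_i\Sigma_i\le x\}$ occurs. We bound this event in two ways.

On $\Omega$, at least $x$ of the $N+x$ users are missed. On $E_x\cap\Omega$ we thus have $X_i\ge x-3a_id_i\ge2x/5$. By (9),
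$$\mathbb P[E_x\cap\Omega]\le e^{-x/10}.$$

Next, let $\psi=\mathbb P[d_i\ge x/2\mid z,u_1,\dots,u_k]$. The trials are conditionally independent, so $\mathbb P[E_x]\le\mathbb E(1-\psi)^t$. Fix $\theta\in[0,1]$ and let $\beta=\mathbb P[\psi\le\theta\mid z]$. Since $i\ge k$, the true users and the first $k$ decoys are two disjoint groups of size $k$, and they are i.i.d. given $z$. Both groups satisfy $\psi\le\theta$ with conditional probability $\beta^2$. Barring a collision, at least $x/2$ missed users lie outside one of the two groups. By exchangeability,
$$\beta^2\le2\theta\beta+D,\qquad\text{and hence}\qquad\beta\le2\theta+\sqrt D .$$
It follows that
$$\mathbb P[E_x]\le\int_0^1t(1-\theta)^{t-1}\,\mathbb P[\psi\le\theta]\,d\theta\le\frac2{t+1}+\sqrt D\le3\sqrt D .$$

Combining these bounds,
$$\mathbb P[\hat\imath\ne j]\le D+tD+\sum_{x\ge1}\min\{3\sqrt D,e^{-x/10}\}\le C\sqrt D\ln(2/D).$$
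Finally, let $b=4\ln(N/D)$. By (9), $\mathbb E(X_i-b)^+\le4D/N$. Also, $\mathbb EX_j^+\le\mathbb Em_j\le D$. There are at most $N$ indices $i$, so
$$\mathbb EX_{\hat\imath}^+\le D+b\,\mathbb P[\hat\imath\ne j]+4D .$$
Substituting into (8) proves (b). ∎

## Appendix F: Proof of Theorem 5

### A. A Channel With Bursts

Fix $\mu\ge1$, an integer $1\le m\le2\sqrt\mu$, and $0<\eta\le\eta_0:=e^{-24}/8$. For $d\in\mathcal D=[m+1:2m]$, let
$$q_d=\Big\lceil\frac m\eta\,\frac{\mu^d}{d!}\Big\rceil .$$
Since $\mu^d/d!\ge(d/16)^d\ge e^{-6}$, rounding up changes this quantity by at most a factor of 2. Let $M$ be a multiple of all the $q_d$. Below, $o(1)$ refers to $M\to\infty$ with the other parameters fixed.

Message $w$ is sent as the $w$th unit vector of $\mathbb C^M$. With probability $1-\eta$, the noise is zero. Otherwise it is a *burst*: we choose $d$ uniformly from $\mathcal D$, choose a uniform $d$-tuple of messages whose sum is divisible by $q_d$, and add their codewords. The output is equivalent to a multiset of $L=K+d$ symbols, where $d=0$ if there is no burst.

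Call a subcollection of these $L$ symbols a *block* if its size $d'$ lies in $\mathcal D$ and its sum is divisible by $q_{d'}$. Blocks other than the burst are *spurious*. Every nonempty subcollection other than the burst has a uniform sum modulo $M$. Indeed, it either contains a user's message or is a proper part of the burst. Given $K$ and $d$, the expected number of spurious blocks of any fixed size $d'$ is thus
$$\binom L{d'}\frac1{q_{d'}}\le\frac\eta m\rho(K),\qquad \rho(k)=\exp\frac{2m(k+2m-\mu)^+}{\mu}.\tag{10}$$

### B. Blind Decoding

Let $K\sim{\rm Pois}(\mu)$. Let $E$ be the event that there is a burst, $K\le\mu+2\sqrt\mu$, there is no spurious block, and all symbols are distinct. For such $K$ we have $\rho(K)\le e^{24}$. By Chebyshev's inequality and (10), for large $M$,
$$\mathbb P[E]\ge\eta\big(3/4-e^{24}\eta-o(1)\big)\ge\eta/2 .$$

On $E$, the output is a set $\mathcal V$ of $L\le\mu+6\sqrt\mu$ symbols that contains exactly one block $\mathcal B$. Let $d=|\mathcal B|$. For each such $\mathcal V$,
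$$\mathbb P[\text{no burst},\ y=\mathcal V]=(1-\eta)e^{-\mu}\Big(\frac\mu M\Big)^L,$$
$$\mathbb P[\text{burst},\ y=\mathcal V]=e^{-\mu}\Big(\frac\mu M\Big)^{L-d}\frac\eta m\,\frac{d!\,q_d}{M^d}\le2e^{-\mu}\Big(\frac\mu M\Big)^L .$$
Both probabilities are therefore at least $\frac14\mathbb P[E,\ y=\mathcal V]$.

A list that omits at least half of $\mathcal B$ has at least $d/2$ MDs in the first scenario. Any other list has at least $d/2$ FAs and at most $L-d$ correct entries in the second. The corresponding MD or FA fraction is at least $d/(2L)\ge m/(14\mu)$. In both scenarios $K\le L$. Summing over $\mathcal V$, every blind decoder satisfies
$$\mathbb E\big[|\mathcal W\triangle\widehat{\mathcal W}|\,\mathbf 1\{K\le\mu+6\sqrt\mu\}\big]\ge\frac{\eta m}{16},\qquad P_{\rm MD}+P_{\rm FA}\ge\frac{\eta m}{112\mu}.\tag{11}$$

### C. Proof of Part (a)

Take $\mu=\lambda$ and $m=\lceil\sqrt\lambda\rceil$. An informed decoder knows $d=L-K$. It deletes a block of size $d$ if $d>0$, and lists the remaining symbols.

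This decoder errs only if there is a burst and a spurious block of the same size. By (10), this has conditional probability at most $\eta^2\rho(K)/m$ given $K$. Barring collisions, at most $2m$ of its $K$ entries are then wrong. No error occurs when $K=0$. By the Cauchy–Schwarz inequality and (1),
$$P_{\rm MD}+P_{\rm FA}\le4\eta^2\,\mathbb E\big[\rho(K)\mathbf 1\{K\ge1\}/K\big]+o(1)\le C\eta^2/\lambda+o(1).$$
Choose $\eta=c\sqrt{\lambda\epsilon}$ with $c$ small, and let $M$ be large. The informed error is then at most $\epsilon$. By (11), the blind error is at least $c\sqrt\epsilon/112$. ∎

### D. Proof of Part (b)

It suffices to construct one system for each of the two terms.

For the term $D$, use unit-vector codewords and no noise, and erase each user's contribution independently with probability $D/(2N)$. Then $D_N\le D/2+o(1)$. For large $M$, each unseen message has posterior probability below $1/2$, so listing it does not help. At load $K_u$, every decoder thus makes at least $D/4-o(1)$ errors on average.

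For the second term, let $\kappa\le\eta_0$ be a small universal constant, and set
$$s=\kappa\ln(1+\sqrt D),\quad r=\lceil s/\eta_0\rceil,\quad \eta=s/r,\quad \lambda=K_u-8\sqrt N,\quad\mu=\lambda/r,\quad m=\lfloor a\rfloor .$$
Since $N\ge1024$ and $D\le N$, we have $\lambda\ge N/4$ and $r\le\ln N$. Hence $\mu\ge1$ and $m\le\sqrt{N/\ln N}\le2\sqrt\mu$. Use $r$ copies of the burst channel, with disjoint message sets, disjoint coordinates, and independent noises. Under a Poisson total load, the copies are independent.

*Blind decoding.* Let $K\sim{\rm Pois}(\lambda)$, and let $K_i\sim{\rm Pois}(\mu)$ be the load of copy $i$. The event $K-K_i\le\lambda-\mu+2\sqrt N$ has probability at least $3/4$ and is independent of copy $i$. Together with $K_i\le\mu+6\sqrt\mu$, it implies $K\le K_u$. Condition on the other copies, apply (11) to copy $i$, and sum over $i$. This gives
$$R\ge\mathbb E\big[|\mathcal W\triangle\widehat{\mathcal W}|\,\mathbf 1\{K\le K_u\}\big]\ge\frac{3r\eta m}{64}\ge c\,\kappa\,a\ln(1+\sqrt D).$$

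*Informed decoding.* It remains to show that $D_N\le D$. Now let $K\sim{\rm Pois}(N+4\sqrt N)$, so that $\mathbb P[K\ge N]\ge1/2$. The mean $\mu'$ of each $K_i$ satisfies $\mu\le\mu'\le5\mu$ and
$$\frac{\mu'-\mu}{\mu}\le\frac{4(N/a+12\sqrt N)}{N}\le\frac{52}a .$$
Thus $\rho(K_i)\le\exp(120+4|K_i-\mu'|/\sqrt\mu)$. By (1), $\mathbb E\rho(K_i)\le C_1$ for a universal constant $C_1$.

The informed decoder deletes at most one block from each copy, in any way that leaves exactly $K$ symbols. Deleting the bursts is one such way. A *wrong choice* in a copy is a spurious block, or the empty set when there is a burst. Its *offset* is its size minus the burst size. Let $f(\sigma)$ be the expected number of wrong choices with offset $\sigma$ in one copy. By (10), with $C_2=C_1+1$,
$$f(\sigma)\le\frac{C_2\eta}m,\qquad\sum_\sigma f(\sigma)\le C_2\eta,\qquad f(0)\le\frac{C_1\eta^2}m .$$

In a deletion that leaves $K$ symbols, the offsets sum to zero. Fix a set of $i$ copies. By independence, the expected number of such deletions that are wrong in exactly these copies is the convolution $f^{*i}(0)$. This is at most $(C_2\eta)^i/m$, and at most $C_1\eta^2/m$ when $i=1$. Each such deletion loses at most $2mi$ messages. Therefore
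$$\sum_{k\ge1}\mathbb P[K=k]\,D_k\le2C_1r\eta^2+2\sum_{i\ge2}i\binom ri(C_2\eta)^i+o(1)\le Cs^2e^{C_2s}+o(1).$$
Take $\kappa\le1/C_2$. The inequality $(1+x)\ln^2(1+x)\le x^2$ for $x\ge0$ then gives $s^2e^{C_2s}\le\kappa^2D$. By Lemma 1(b), $D_N\le2C\kappa^2D+o(1)$. This is at most $D$ for small $\kappa$ and large $M$. ∎

## Appendix G: Proof of Proposition 1

Let $\mathcal E=4\ln M$, and let $s_w$ be the real part of the output coordinate along codeword $w$. Its noise has variance $1/2$.

The informed decoder lists the indices of the $K$ largest values $s_w$. Barring collisions, it errs only if an idle coordinate exceeds an active one. Given $K$, this has probability at most $KM\,Q(\sqrt{\mathcal E})\le K/M$. Collisions add $O(1/M)$.

For a blind decoder, a nonempty list at load 0 has FA fraction one, and an empty list at load 1 has MD fraction one. Hence
$$P_{\rm MD}+P_{\rm FA}\ge\min\{\pi_0,\pi_1\}\int\min\{dP_0,dP_1\},\qquad \frac{dP_1}{dP_0}=\sum_{w=1}^M\frac{e^{2\sqrt{\mathcal E}s_w-\mathcal E}}{M}.$$
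Under $P_1$, the active coordinate is at most $\frac58\sqrt{\mathcal E}$ with probability $Q(\frac38\sqrt{2\mathcal E})=M^{-9/16-o(1)}$. Its term in the sum is then at most 1. The other terms are independent of it and have total mean below 1, so they sum to at most 2 with probability at least $1/2$. The integral is therefore at least $\frac16Q(\frac38\sqrt{2\mathcal E})$. ∎
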